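# Reinforcement Learning in the Data Interaction Game Converges to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A user and a database management system (DBMS) can build a common query language by reinforcing the choices that led to relevant answers. McCamish, Ghadakchi, Termehchy and Touri modeled this process as a signaling game with Roth–Erev learning. They proved that the expected payoff converges if the user is fixed, or if the user adapts and only exact matches are rewarded. They left open whether the strategies converge and which equilibria emerge.

We let both players learn, with an arbitrary prior, an arbitrary nonnegative reward matrix, noisy feedback, and any polynomial separation between their time scales. Almost surely, the payoff carried by each intent–query–interpretation triple converges, and the limits are those of a single Nash equilibrium. The expected payoff at round $t$ is within $O(1/\log^2 t)$ of its limit. If the mean rewards are positive, the whole strategy profile converges to that equilibrium, including the replies to queries that the user abandons. No genericity assumption is needed.

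## 1 Introduction

A keyword query seldom determines the information need, or *intent*, behind it. A DBMS can use feedback to learn what a query means, but meanwhile its user is learning which queries work. McCamish et al. [12] describe this situation as a game of identical interest in which both sides follow the reinforcement rule of Roth and Erev [13].

Their main theorem says that the expected payoff converges almost surely. They prove it for arbitrary rewards when the user does not adapt [12, Theorem 4.3], and for the identity reward matrix when she adapts in prescribed rounds [12, Corollary 4.6]. Convergence of the payoff leaves two things undecided. The meanings of queries might drift forever, and the players might settle where one of them could do better. The authors list the limiting behavior of the strategies as an open problem.

The closest results elsewhere [1, 8, 9] reward only exact matches and let both players update in the same rounds. The two players then hold the same table of weights. This symmetry disappears once answers can be partly relevant or the user learns more slowly than the DBMS. In addition, equilibria are usually not isolated, and the reply to an abandoned query has a vanishing effect on the payoff, so the payoff does not control it. We make the following contributions:

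- In Section 3 we extend payoff convergence to every reward matrix and every adaptation schedule (Theorem 3.2).
- In Section 4 we consider *regular* schedules, which include a user who adapts for the $k$th time at about round $k^\gamma$, for any $\gamma>1$. We show that the payoff carried by each intent–query–interpretation triple converges, and we give rates (Theorem 4.5).
- In Section 5 we prove our main results. Under a regular schedule, these limits come from a Nash equilibrium, and every row of either strategy that earns a positive limiting payoff converges (Theorem 5.2). If every intent earns a positive limiting payoff, which is automatic for positive rewards, **the entire strategy profile converges almost surely to a Nash equilibrium** (Theorem 5.4).
- For positive rewards we also allow the gaps between the user's updates to grow arbitrarily fast. Her strategy still converges, and the DBMS learns to respond optimally to its limit (Theorem 5.5).

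## 2 A Game-Theoretic Framework

### 2.1 Strategies and Payoff

There are intents $i\in[m]$ with prior probabilities $\pi_i>0$, queries $j\in[n]$, and interpretations $\ell\in[o]$. Answering intent $i$ with interpretation $\ell$ has mean reward $r_{i\ell}\in[0,1]$. Any nonnegative reward matrix can be scaled to this range. An intent whose rewards are all zero never changes any weight, so we assume that every row $r_i$ is nonzero.

A user strategy $U$ is an $m\times n$ row-stochastic matrix, and a DBMS strategy $D$ is an $n\times o$ row-stochastic matrix. The *flows* and the common expected payoff of a profile are

$$f_{ij\ell}=\pi_iU_{ij}D_{j\ell}r_{i\ell},\qquad u(U,D)=\sum_{i,j,\ell}f_{ij\ell}.$$

A profile is a *Nash equilibrium* if neither player can raise $u$ alone. The table lists the remaining notation.

| Notation | Definition |
|---|---|
| $x_{ij}=\pi_i\sum_\ell D_{j\ell}r_{i\ell}$ | Value of query $j$ for intent $i$ |
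| $y_{j\ell}=\sum_i\pi_iU_{ij}r_{i\ell}$ | Value of interpretation $\ell$ for query $j$ |
| $\bar x_i=\sum_jU_{ij}x_{ij}$ | Payoff of intent $i$ |
| $\bar y_j=\sum_\ell D_{j\ell}y_{j\ell}$ | Payoff of query $j$ |
| $V_i=\sum_jU_{ij}(x_{ij}-\bar x_i)^2$ | Variance in row $i$ of $U$ |
| $W_j=\sum_\ell D_{j\ell}(y_{j\ell}-\bar y_j)^2$ | Variance in row $j$ of $D$ |
| $g=\sum_iV_i+\sum_jW_j$ | Total variance |

All $x_{ij}$ and $y_{j\ell}$ lie in $[0,1]$. Note that $\sum_\ell f_{ij\ell}=U_{ij}x_{ij}$ and $\sum_if_{ij\ell}=D_{j\ell}y_{j\ell}$.

### 2.2 Interaction and Adaptation

Let $\mathcal F_t$ be the history before round $t$. The players learn as follows.

a. They start with fixed matrices $S(1)$ and $R(1)$ of strictly positive weights.

b. Their strategies are $U_{ij}=S_{ij}/S_i$ and $D_{j\ell}=R_{j\ell}/R_j$, where $S_i=\sum_jS_{ij}$ and $R_j=\sum_\ell R_{j\ell}$.

c. In round $t=1,2,\dots$:

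   i. Two $\mathcal F_t$-measurable switches $\alpha_t,\beta_t\in\{0,1\}$ say whether the user and the DBMS adapt.

   ii. A triple $(I,J,L)$ is drawn, taking the value $(i,j,\ell)$ with probability $\pi_iU_{ij}(t)D_{j\ell}(t)$. It produces a reward $\rho_t\in[0,1]$ with conditional mean $r_{IL}$.

   iii. The user adds $\alpha_t\rho_t$ to $S_{IJ}$, and the DBMS adds $\beta_t\rho_t$ to $R_{JL}$.

The model of [12] is the case $\rho_t=r_{IL}$ and $\alpha_t+\beta_t=1$. Random rewards also cover click feedback. There, $r$ is strictly positive as soon as every answer has some chance of a stray click.

### 2.3 Time Scales

The players' clocks are $A_t=1+\sum_{s<t}\alpha_s$ and $B_t=1+\sum_{s<t}\beta_s$.

**Definition 2.1.** A schedule is *regular* if almost surely there are $K\ge1$ and $\kappa>0$ such that, for $Z\in\{A,B\}$ and all $s\le t$,

$$K^{-1}\log\frac ts-Ks^{-\kappa}\le\log\frac{Z_t}{Z_s}\le K\log\frac ts+Ks^{-\kappa}.$$

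This holds whenever each clock has the form $at^{b}(1+O(t^{-\kappa}))$ with $a,b>0$. Examples are simultaneous updates, alternating updates, and updates decided by independent coin flips with fixed positive probabilities. Another is the schedule of [12] with user rounds $t_k=\lfloor k^\gamma\rfloor$, for any $\gamma>1$.

## 3 Analysis of the Learning Rule

In this section the schedule is arbitrary. Throughout the paper, $c$ and $C$ are positive constants that may change from line to line. These constants, and those in $O(\cdot)$ and $\asymp$, may depend on the sample path unless we call them deterministic. Statements about the process hold almost surely. We often omit time arguments inside sums.

We use two standard facts [5, Chapter 2].

- **(M1)** A square-integrable martingale converges on the event that its conditional variances have a finite sum.
- **(M2)** If $X_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then $\sum_{s<t}X_s\big/\sum_{s<t}E(X_s\mid\mathcal F_s)\to1$ on the event that the denominator diverges.

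Collect the logarithms of the weights and of the user's clock in a vector $\xi$, and define $\mu$ coordinate by coordinate:

$$\xi=(\log S_{ij},\ \log R_{j\ell},\ \log A),\qquad \mu=\Big(\frac{\alpha x_{ij}}{S_i},\ \frac{\beta y_{j\ell}}{R_j},\ \frac{\alpha}{A}\Big).$$

We call $\nabla F\cdot\mu$ the *drift* of a function $F$ of $\xi$.

**Lemma 3.1.** *We have $\xi(t+1)-\xi(t)\to0$. Let $F$ be a $C^2$ function. On the event that its first and second derivatives are bounded along the polygonal path through $\xi(1),\xi(2),\dots$, the process*

$$F(\xi(t))-\sum_{s<t}\nabla F(\xi(s))\cdot\mu(s)$$

*converges.*

*Proof.* Each coordinate of $\xi$ is the logarithm of a positive process $Z$ with increments in $[0,1]$. Put $Y_t=(Z_{t+1}-Z_t)/Z_t$. Then $E(Y_t\mid\mathcal F_t)$ is the corresponding coordinate of $\mu(t)$, and

$$\sum_tY_t^2\le\Big(1+\frac1{Z_1}\Big)\sum_t\Big(\frac1{Z_t}-\frac1{Z_{t+1}}\Big)\le\frac{1+Z_1}{Z_1^2}.$$

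This proves the first claim. Taking expectations also gives $\sum_tE(Y_t^2\mid\mathcal F_t)<\infty$.

Now let $Y_t$ denote the vector of all these ratios. By Taylor's formula, the increment of $F$ is $\nabla F\cdot Y_t+O(|Y_t|^2)$. The errors are summable, and $\sum_t\nabla F\cdot(Y_t-\mu(t))$ converges by (M1). ∎

Applying the lemma to a single coordinate shows that

$$\log S_{ij}(t)-\sum_{s<t}\frac{\alpha x_{ij}}{S_i}\quad\text{and}\quad\log R_{j\ell}(t)-\sum_{s<t}\frac{\beta y_{j\ell}}{R_j}\quad\text{converge.}\tag{1}$$

Since $S_i\le CA$ and $R_j\le CB$, it follows that

$$\sum_{s<t}\frac{\alpha x_{ij}}{S_i}\le\log A_t+O(1),\qquad\sum_{s<t}\frac{\beta y_{j\ell}}{R_j}\le\log B_t+O(1).\tag{2}$$

Next, divide the centered increments of $S_{ij}$ by $A^{2/3}$ and those of $R_{j\ell}$ by $B^{2/3}$. By (M1) and summation by parts,

$$S_{ij}(t)=\sum_{s<t}\alpha U_{ij}x_{ij}+O(A_t^{2/3}),\qquad R_{j\ell}(t)=\sum_{s<t}\beta D_{j\ell}y_{j\ell}+O(B_t^{2/3}).\tag{3}$$

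Finally, (M2) and $R_j(1)>0$ give

$$R_j(t)\ge c\sum_{s<t}\beta\,\bar y_j.\tag{4}$$

The drifts of $f_{ij\ell}$ and of $u$ are

$$d_{ij\ell}=f_{ij\ell}\Big(\alpha\frac{x_{ij}-\bar x_i}{S_i}+\beta\frac{y_{j\ell}-\bar y_j}{R_j}\Big),\qquad \Delta=\sum_{i,j,\ell}d_{ij\ell}=\alpha\sum_i\frac{V_i}{S_i}+\beta\sum_j\frac{W_j}{R_j}.$$

Write $T(t)=\sum_{s\ge t}\Delta_s$.

**Theorem 3.2.** *For every reward matrix and every schedule, $T(1)<\infty$ and $u(t)$ converges almost surely to a limit $u^*$. Moreover, for $s<t$,*

$$\sum_{s\le\tau<t}|d_{ij\ell}(\tau)|\le C\sqrt{T(s)\,(1+\log A_t+\log B_t)}.\tag{5}$$

*Proof.* The entries of $U$ and $D$ have bounded first and second derivatives in $\xi$. By Lemma 3.1, $u(t)-\sum_{s<t}\Delta_s$ converges. Since $u$ is bounded and $\Delta\ge0$, both terms converge.

For (5), use $f_{ij\ell}\le U_{ij}x_{ij}$ and $f_{ij\ell}\le D_{j\ell}y_{j\ell}$ to get

$$|d_{ij\ell}|\le\frac{\alpha\sqrt{\bar x_iV_i}}{S_i}+\frac{\beta\sqrt{\bar y_jW_j}}{R_j}.$$

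Apply the Cauchy–Schwarz inequality over time, and bound $\sum\alpha\bar x_i/S_i$ and $\sum\beta\bar y_j/R_j$ by (2). ∎

## 4 Analysis of Adaptation on Two Time Scales

In this section the schedule is regular. By (5), the flows converge if $T(t)$ decays fast enough, and our goal is to prove such a decay. Exponents may be taken rational, so (M1) is applied to only countably many martingales.

Fix $0<\eta<\min\{\kappa,1/(2K)\}$. Regularity gives $A_t,B_t\ge ct^{2\eta}$. For large $s$ and $t-s\asymp s^{1-\eta}$, it also gives

$$A_t-A_s\asymp A_ss^{-\eta},\qquad B_t-B_s\asymp B_ss^{-\eta}.\tag{6}$$

### 4.1 Comparing the Clocks

**Lemma 4.1.** *Let $\varphi$ be a bounded nonnegative Lipschitz function of $\xi$. Let $w,w'$ be any two of the sequences $\alpha_t/A_t$, $\beta_t/B_t$ and $1/t$. Then for $s\le t\le\infty$,*

$$\sum_{s\le\tau<t}w_\tau\varphi(\tau)\le C\sum_{s\le\tau<t}w'_\tau\varphi(\tau)+Cs^{-\eta/2}.$$

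*Proof.* Cut time into consecutive blocks $[b,b+\lceil b^{1-\eta}\rceil)$. By (6), each of the three sequences has mass $\asymp b^{-\eta}$ on a late block. So the $w$-sum over the block is at most $C$ times the $w'$-sum, plus $Cb^{-\eta}$ times the variation of $\varphi$ on the block.

The coordinates of $\xi$ are nondecreasing, so the variation of $\varphi$ up to round $t$ is $O(\log t)$. Grouping the blocks dyadically, the errors after round $s$ add up to $O(s^{-\eta}\log s)$. The two incomplete blocks contribute $O(s^{-\eta})$, and the finitely many early blocks are absorbed in $C$. ∎

### 4.2 Bounding the Noise

A row with little total weight can change abruptly in one round. We show that such a row has little effect on the flows. Put

$$\varepsilon_t=\max_{i,j,\ell}\ \max\Big\{\frac{x_{ij}}{S_i},\ \frac{y_{j\ell}}{R_j},\ \frac1{\max(S_i,R_j)}\Big\}.$$

**Lemma 4.2.** *$\varepsilon_t=O(t^{-c})$ for some $c>0$.*

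*Proof.* Given $i$, choose $\ell$ with $r_{i\ell}>0$. Weights never decrease, so $x_{ij}\ge c/R_j$ and $y_{j\ell}\ge c/S_i$ for all $j$. Inserting these bounds in (2) and using monotonicity again gives, for all $i,j$ and $t\ge2$,

$$S_i(t)R_j(t)\ge c\,\frac{\max(A_t,B_t)}{\log t}.\tag{7}$$

This handles the third quantity in $\varepsilon_t$.

If $S_i(t)\ge t^{\eta/2}$, then $x_{ij}/S_i\le t^{-\eta/2}$. Suppose instead that $S_i(t)<t^{\eta/2}$, and put $s=t-\lceil t^{1-\eta}\rceil$. By (7), $R_j\ge cB_st^{-\eta/2}/\log t$ throughout $[s,t]$. By (6), the DBMS adapts $O(B_st^{-\eta})$ times in this interval, and each update moves the row $D_j$ by at most $2/R_j$ in $\ell^1$. Hence $x_{ij}$ varies by $O(t^{-\eta/2}\log t)$ on $[s,t]$.

The user adapts at least $cA_st^{-\eta}\ge ct^{\eta}$ times in the same interval. So (2) gives

$$ct^{\eta}\cdot t^{-\eta/2}\big(x_{ij}(t)-Ct^{-\eta/2}\log t\big)\le C\log t.$$

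Thus $x_{ij}(t)=O(t^{-\eta/2}\log t)$, which suffices because $S_i\ge S_i(1)$.

The argument for $y_{j\ell}/R_j$ is symmetric. If $R_j(t)<t^{\eta/2}$, then (7) bounds every $S_i$ from below, so $y_{j\ell}$ varies by $O(t^{-\eta/2}\log t)$ on $[s,t]$. The second bound in (2) then applies. ∎

**Lemma 4.3.** *For each triple, $f_{ij\ell}(t)-\sum_{s<t}d_{ij\ell}(s)$ is within $O(t^{-c})$ of its limit, for some $c>0$. In particular,*

$$u^*-u(t)=T(t)+O(t^{-c}).\tag{8}$$

*Proof.* Put $\omega_t=\rho_t(\alpha_t/S_I+\beta_t/R_J)$. Up to a deterministic factor, $\omega_t$ is bounded by the increment of $\sum_i\log S_i+\sum_j\log R_j$. So $\sum_{s<t}\omega_s=O(\log t)$ with a deterministic constant. Therefore, for every $a>0$, both $\sum_tt^{-a}\omega_t$ and $\sum_tt^{-a}E(\omega_t\mid\mathcal F_t)$ are finite.

In round $t$, the entry $U_{ij}$ changes by

$$\frac{\alpha\rho\,\mathbf 1_{I=i}(\mathbf 1_{J=j}-U_{ij})}{S_i+\alpha\rho},$$

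and $D_{j\ell}$ changes by the analogous amount. Define the linearized increment of the flow by

$$\Lambda_t=\pi_ir_{i\ell}\,\rho\Big(\alpha D_{j\ell}\frac{\mathbf 1_{I=i}(\mathbf 1_{J=j}-U_{ij})}{S_i}+\beta U_{ij}\frac{\mathbf 1_{J=j}(\mathbf 1_{L=\ell}-D_{j\ell})}{R_j}\Big).$$

Then $E(\Lambda_t\mid\mathcal F_t)=d_{ij\ell}(t)$ and $|\Lambda_t|\le\omega_t$. Since $\pi_ir_{i\ell}D_{j\ell}\le x_{ij}$ and $\pi_ir_{i\ell}U_{ij}\le y_{j\ell}$, we also have $|\Lambda_t|\le2\varepsilon_t$.

The true increment differs from $\Lambda_t$ in two ways. The change of denominators costs at most $\varepsilon_t\omega_t$. The product of the increments of $U_{ij}$ and $D_{j\ell}$ costs at most $\alpha\beta\rho^2/(S_IR_J)\le\varepsilon_t\omega_t$.

Let $\varepsilon_t=O(t^{-a})$. The errors from round $t$ onward sum to $O(t^{-a/2})$. Also,

$$\sum_tt^{a/2}E(\Lambda_t^2\mid\mathcal F_t)\le2\sum_tt^{a/2}\varepsilon_tE(\omega_t\mid\mathcal F_t)<\infty.$$

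By (M1), $\sum_tt^{a/4}(\Lambda_t-d_{ij\ell}(t))$ converges. Summation by parts shows that the tail of $\sum(\Lambda-d_{ij\ell})$ is $O(t^{-a/4})$. Summing over all triples gives (8). ∎

### 4.3 Convergence of the Flows

We next need a Łojasiewicz-type inequality, which we derive from Hoffman's bound [6]. That bound says that if a finite system of linear equations and inequalities is solvable, then the distance from any point to the solution set is at most a constant times the point's largest constraint violation.

**Lemma 4.4.** *There are a finite set $\mathcal C\subset\mathbb R$ and a deterministic constant $C$ such that every profile satisfies $\operatorname{dist}(u,\mathcal C)\le Cg^{2/3}$.*

*Proof.* Write $z=(U,D)$. Index its entries by $k$, and let $\nu(k)$ be the row containing entry $k$. The derivative $p_k(z)=\partial u/\partial z_k$ is one of the values $x_{ij}$ or $y_{j\ell}$, so it is linear in $z$. Let $\bar p_\nu(z)$ be its $z$-weighted average over row $\nu$. Then $g=\sum_kz_k(p_k-\bar p_{\nu(k)})^2$.

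For a set $P$ of entries, let $Z_P$ be the polytope of pairs $(z,\lambda)$, where $z$ is a profile and each $\lambda_\nu\in[0,1]$, such that

$$z_k=0\quad(k\in P),\qquad p_k(z)=\lambda_{\nu(k)}\quad(k\notin P).$$

Regard $u$ as a quadratic form in $z$. Row sums are fixed, so for $(z^\circ,\lambda)\in Z_P$ and any profile $z$,

$$u(z)-u(z^\circ)=\sum_{k\in P}\big(p_k(z^\circ)-\lambda_{\nu(k)}\big)z_k+u(z-z^\circ).\tag{9}$$

If $z$ also comes from $Z_P$, the sum vanishes. Exchanging $z$ and $z^\circ$ then shows that $u(z)=u(z^\circ)$. So $u$ is constant on each nonempty $Z_P$. Let $\mathcal C$ be the set of these constants. It is nonempty because every pure profile comes from some $Z_P$.

Given $z$, put $\delta=g(z)^{1/3}$ and $P=\{k:z_k\le\delta\}$. For $k\notin P$ we have $|p_k-\bar p_{\nu(k)}|\le\delta$. So $(z,\bar p(z))$ violates the constraints of $Z_P$ by at most $\delta$. By compactness, $Z_P$ is nonempty whenever $\delta$ is below a fixed threshold. Above that threshold the lemma is trivial.

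Hoffman's bound now gives $(z^\circ,\lambda)\in Z_P$ within $C\delta$ of $(z,\bar p(z))$. For $k\in P$ we have $z_k|p_k(z)-\bar p_{\nu(k)}(z)|\le\sqrt{z_kg}\le\delta^2$. Hence (9) gives $|u(z)-u(z^\circ)|\le C\delta^2$. ∎

**Theorem 4.5.** *Under a regular schedule, for every reward matrix, there is almost surely an array $f^*$ such that*

$$f(t)=f^*+O\big((\log t)^{-1/2}\big),\qquad u(t)=u^*+O\big((\log t)^{-2}\big).$$

*Moreover, $\sum_t|d_{ij\ell}(t)|<\infty$ for every triple.*

*Proof.* Put $T_k=T(2^k)$. Since $S_i\le CA$ and $R_j\le CB$,

$$\Delta\ge c\Big(\frac\alpha A\sum_iV_i+\frac\beta B\sum_jW_j\Big).$$

Apply Lemma 4.1 to $\sum_iV_i$ and to $\sum_jW_j$. This gives

$$\sum_{2^k\le t<2^{k+1}}\frac{g(t)}t\le C(T_k-T_{k+1}+2^{-ck}).$$

Together with (8), it shows that the $k$th window contains a round $t$ with

$$g(t)\le C(T_k-T_{k+1}+2^{-ck}),\qquad T_{k+1}\le|u^*-u(t)|+C2^{-ck}.\tag{10}$$

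Along these rounds $g\to0$, so $u^*\in\mathcal C$ by Lemma 4.4. For large $k$, the element of $\mathcal C$ nearest to $u(t)$ is therefore $u^*$. Lemma 4.4 and (10) now yield

$$T_{k+1}^{3/2}\le C(T_k-T_{k+1}+2^{-ck}).$$

Suppose that $T_k\le M/k^2$ but $T_{k+1}>M/(k+1)^2$. Multiplying the last inequality by $(k+1)^3$ gives $M^{3/2}\le C(M+1)$, with $C$ independent of $k$ and $M$. This is false for large $M$. By induction, $T_k=O(k^{-2})$.

Hence $T(t)=O((\log t)^{-2})$, and (8) gives the rate for $u$. By (5), the sum of $|d_{ij\ell}|$ over $[t,t^2)$ is $O((\log t)^{-1/2})$. Adding these bounds for $t,t^2,t^4,\dots$ gives

$$\sum_{s\ge t}|d_{ij\ell}(s)|=O\big((\log t)^{-1/2}\big).$$

Lemma 4.3 completes the proof. ∎

## 5 Equilibrium Analysis

### 5.1 Nash Equilibrium

When the flows converge, write $\bar x_i^*=\sum_{j,\ell}f^*_{ij\ell}$ and $\bar y_j^*=\sum_{i,\ell}f^*_{ij\ell}$ for the limiting payoffs of intent $i$ and query $j$.

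**Lemma 5.1.** *Consider any schedule. On the event that $A_t,B_t\to\infty$ and $f(t)\to f^*$, there is a Nash equilibrium $(U^*,D^*)$ with flows $f^*$. Each row of $U(t)$ or $D(t)$ that converges has the corresponding row of this equilibrium as its limit. Row $U_i$ converges if $\bar x_i^*>0$, and row $D_j$ converges if $\bar y_j^*>0$.*

*Proof.* By (3),

$$\frac{S_{ij}}A\to\sum_\ell f^*_{ij\ell},\qquad\frac{R_{j\ell}}B\to\sum_if^*_{ij\ell}.$$

This proves the last assertion.

Let $D^*$ be a limit point of the averages of $D(s)$, $s<t$, with weights $\alpha_s/A_s$. Let $U^*$ be a limit point of the averages of $U(s)$, $s<t$, with weights $\beta_s/B_s$. The total weights are $\log A_t+O(1)$ and $\log B_t+O(1)$. Both diverge, so convergent rows keep their limits.

For each $\delta>0$, eventually $S_i\le(\bar x_i^*+\delta)A$. Then (2) gives

$$\sum_{s<t}\frac\alpha Ax_{ij}\le(\bar x_i^*+\delta)\log A_t+O(1).$$

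Since $x_{ij}$ is linear in $D$, we get $x_{ij}(D^*)\le\bar x_i^*$. Likewise $y_{j\ell}(U^*)\le\bar y_j^*$. Therefore

$$u(U,D^*)\le u^*\quad\text{and}\quad u(U^*,D)\le u^*\qquad\text{for all }U,D.$$

If $f^*_{ij\ell}>0$, then rows $U_i$ and $D_j$ converge, so $f_{ij\ell}(U^*,D^*)=f^*_{ij\ell}$. Thus $f(U^*,D^*)\ge f^*$ entrywise. The entries of $f^*$ sum to $u^*$, and those of $f(U^*,D^*)$ sum to at most $u^*$. So the two arrays are equal, and $(U^*,D^*)$ is a Nash equilibrium. ∎

Combining this lemma with Theorem 4.5 gives our first main result.

**Theorem 5.2.** *Under a regular schedule, for every prior and every nonnegative reward matrix, there is almost surely a Nash equilibrium $(U^*,D^*)$ such that*

$$f(t)=f(U^*,D^*)+O\big((\log t)^{-1/2}\big),\qquad u(t)=u(U^*,D^*)+O\big((\log t)^{-2}\big).$$

*Moreover, $U_i(t)\to U_i^*$ for every intent, and $D_j(t)\to D_j^*$ for every query, that has positive payoff at this equilibrium.*

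### 5.2 Abandoned Queries

Theorem 5.2 says nothing about the reply to a query whose payoff tends to zero. Such a query may still be submitted infinitely often, and its reply determines whether the user could gain by returning to it. We control these replies with a deterministic lemma. It concerns a probability vector whose logarithm is pushed along finitely many directions. Up to a summable error, each push acts only near the hyperplane orthogonal to its direction.

**Lemma 5.3.** *Let $z(t)\in\mathbb R^o$ be strictly positive probability vectors with $z(t+1)-z(t)\to0$. Let $v_1,\dots,v_m\in\mathbb R^o$ and $\gamma_i(t)\ge0$. Assume that:*

1. *for every $\zeta$ whose entries sum to zero, $\zeta\cdot\big(\log z(t)-\sum_{s<t}\sum_i\gamma_i(s)v_i\big)$ converges;*
2. *for every $i$ and $\delta>0$, $\sum_t\gamma_i(t)\mathbf 1\{|v_i\cdot z(t)|\ge\delta\}<\infty$.*

*Then $z(t)$ converges.*

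*Proof.* Consider the linear forms $z\mapsto z_\ell$ and $z\mapsto v_i\cdot z$. Choose a limit point $z^*$ at which the fewest of them vanish. Suppose that $z(t)\not\to z^*$. Then there are $\theta,\delta>0$ with two properties. First, $|z(t)-z^*|>\theta$ infinitely often. Second, every form that is nonzero at $z^*$ has absolute value at least $\delta$ on the closed ball of radius $\theta$ around $z^*$.

Take $s_k\to\infty$ with $z(s_k)\to z^*$, and let $s_k'$ be the first exit time from the ball after $s_k$. Along a subsequence, $z(s'_k)\to z'$ with $|z'-z^*|=\theta$. Every form that vanishes at $z'$ also vanishes at $z^*$. By the choice of $z^*$, exactly the same forms vanish at the two points.

Put $\zeta=z'-z^*$. Assumption 1 gives

$$\zeta\cdot\big(\log z(s'_k)-\log z(s_k)\big)=\sum_i(\zeta\cdot v_i)\sum_{s_k\le s<s_k'}\gamma_i(s)+o(1).$$

If $v_i\cdot z^*=0$, then $\zeta\cdot v_i=0$, so the $i$th term is zero however large its inner sum is. Otherwise the inner sum tends to zero by assumption 2. So the right side tends to zero.

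Since $z^*$ and $z'$ have the same support, the left side tends to

$$\sum_{\ell:\,z^*_\ell>0}(z'_\ell-z^*_\ell)(\log z'_\ell-\log z^*_\ell)>0.$$

This is a contradiction. ∎

**Theorem 5.4.** *Under a regular schedule, $(U(t),D(t))$ converges to a Nash equilibrium almost surely on the event that $\bar x_i^*>0$ for every intent $i$. In particular, if all $r_{i\ell}>0$, then $(U(t),D(t))$ converges almost surely to a Nash equilibrium.*

*Proof.* The second assertion follows from the first because $\bar x_i\ge\pi_i\min_\ell r_{i\ell}$. Work on the stated event. There $U(t)$ converges and $S_i/A\to\bar x_i^*>0$. By Lemma 5.1, it suffices to show that every row $D_j$ converges.

Fix $j$ and define

$$Q=\sum_iS_{ij},\qquad\sigma_i=\frac{S_{ij}}Q,\qquad G_i=\frac{Ax_{ij}}{S_i},\qquad h=\sum_i\sigma_iG_i=\frac{A\bar y_j}Q.$$

By Lemma 3.1,

$$\log S_{ij}(t)-\sum_{s<t}\frac\alpha AG_i\quad\text{and}\quad\log Q(t)-\sum_{s<t}\frac\alpha Ah\quad\text{converge.}\tag{11}$$

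Thus $h$ is the growth exponent of the query's total weight. It will serve as a potential even when the query's payoff vanishes.

*Step 1: the averaging errors are summable.* We claim that

$$\sum_t\frac{\alpha_t}{A_t}\Big|\frac{S_i(t)}{A_t}-\bar x_i(t)\Big|<\infty.\tag{12}$$

By Lemma 4.3 and Theorem 4.5, $\bar x_i(t)=b_t+O(t^{-c})$ for a sequence with $\sum_t|b_{t+1}-b_t|<\infty$. Using (3) and $A_t\le t$, we obtain

$$\begin{aligned}\Big|\frac{S_i(t)}{A_t}-\bar x_i(t)\Big|&\le\frac1{A_t}\Big|\sum_{s<t}\alpha_s(b_s-b_t)\Big|+O(A_t^{-c})\\&\le\frac1{A_t}\sum_{s<t}A_{s+1}|b_{s+1}-b_s|+O(A_t^{-c}).\end{aligned}$$

Multiply by $\alpha_t/A_t$ and sum over $t$. Since $\sum_{t>s}\alpha_t/A_t^2\le2/A_{s+1}$, this proves (12).

*Step 2: $h$ converges.* The ratios $A/S_i$ are bounded. So $h$ and its first two derivatives in $\xi$ are bounded along the path. The drift of $\sigma_i$ is $(\alpha/A)\sigma_i(G_i-h)$, and the drift of $\log(A/S_i)$ is $(\alpha/A)(1-A\bar x_i/S_i)$. The DBMS affects $h=A\bar y_j/Q$ only through $D_j$. Hence the drift of $h$ is

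$$\frac\alpha A\sum_i\sigma_i(G_i-h)^2+\frac AQ\cdot\frac{\beta W_j}{R_j}+\frac\alpha A\sum_i\sigma_iG_i\Big(1-\frac{A\bar x_i}{S_i}\Big).$$

The first two terms are nonnegative, and the third is absolutely summable by (12). By Lemma 3.1, $h$ converges to some $h^*$, and

$$\sum_t\frac\alpha A\sum_i\sigma_i(G_i-h)^2<\infty.\tag{13}$$

*Step 3: the DBMS's steps are not too large.* We claim that

$$Q/A\le CR_j/B.\tag{14}$$

An interpretation whose column of $r$ is zero is never reinforced. So the mass that $D_j$ gives to the other interpretations never decreases. Hence $\sum_ix_{ij}\ge c$, and therefore $\sum_iG_i\ge c$. By (11),

$$m\log Q\ge\sum_i\log S_{ij}\ge c\log A-O(1).$$

Also by (11), $\log Q/\log A\to h^*$. So $h^*>0$, and $\bar y_j\ge cQ/A$.

For $s\in[t/2,t]$, regularity and (11) give $Q(s)\ge cQ(t)$. Hence $\bar y_j(s)\ge cQ(t)/A_t$ on this interval. For large $t$, the DBMS adapts at least $cB_t$ times in it. Now (4) gives (14).

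*Step 4: applying Lemma 5.3.* Put

$$v_i=\frac{\pi_i}{\bar x_i^*}\,r_i-h^*\mathbf 1,\qquad\gamma_i=\frac{\beta\,\bar x_i^*U_{ij}}{R_j}.$$

The vector $(\beta y_{j\ell}/R_j)_\ell$ equals $\sum_i\gamma_iv_i$ plus a multiple of $\mathbf 1$. So (1) gives assumption 1 for $z=D_j$. The steps of $D_j$ tend to zero by Lemma 3.1.

For assumption 2, note that $G_i-h=v_i\cdot D_j+o(1)$. Fix $\delta>0$ and put

$$\varphi=\sigma_i\big(|v_i\cdot D_j|-\delta/2\big)_+.$$

Eventually $\varphi\le C\sigma_i(G_i-h)^2$. Hence $\sum_t\alpha\varphi/A<\infty$ by (13), and $\sum_t\beta\varphi/B<\infty$ by Lemma 4.1. Since $U_{ij}=\sigma_iQ/S_i$, inequality (14) gives $\gamma_i\le C\sigma_i\beta/B$. Therefore

$$\sum_t\gamma_i\mathbf 1\{|v_i\cdot D_j|\ge\delta\}\le\frac C\delta\sum_t\frac\beta B\varphi<\infty.$$

Lemma 5.3 shows that $D_j$ converges. ∎

### 5.3 Arbitrarily Slow Users

Regularity excludes schedules such as $t_k=2^k$. For positive rewards, part of the analysis survives however quickly the gaps between the user's updates grow.

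**Theorem 5.5.** *Let all $r_{i\ell}>0$. Suppose that the user adapts in rounds $t_1<t_2<\cdots$ and the DBMS adapts in all other rounds. Suppose that the gaps $t_{k+1}-t_k$ are nondecreasing and at least $2$. Then, almost surely, $U(t)$ converges to some $U^*$ and*

$$u(t)\to\max_Du(U^*,D).$$

*The flows converge to those of a Nash equilibrium in each of the following cases:*

1. *$\log t_k=O((\log k)^{2-\delta})$ for some $\delta\in(0,1)$;*
2. *for every query $j$ that $U^*$ uses, $y_{j\ell}(U^*)$ has a unique maximizer $\ell$.*

*Proof.* Positivity and (3) give $S_i\asymp A$. So $y_{j\ell}\asymp Q_j/A$, where $Q_j=\sum_iS_{ij}$. By (1), $Q_j(s)\ge cQ_j(t)$ whenever $s\le t$ and $A_s\ge A_t/2$. Since the gaps are nondecreasing, a fixed fraction of the DBMS's updates before $t$ occur at such times $s$. Thus (4) gives $R_j\ge cBQ_j/A$. It follows that

$$x_{ij}/S_i=O(1/A),\qquad y_{j\ell}/R_j=O(1/B).\tag{15}$$

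Also $B\ge cA$, because every gap contains a DBMS update.

We repeat the proof of Lemma 4.3 with these bounds. There is no product term, since $\alpha\beta=0$. We have $\Lambda=O(\alpha/A+\beta/B)$, so $\sum_tA_t^{1/3}(\Lambda_t-d_{ij\ell}(t))$ converges by (M1). The linearization error is $O(\alpha/A^2+\beta\rho/(BR_J))$. Since $\sum_{s<t}\beta\rho/R_J=O(1+\log B_t)$, the tail of these errors is $O(1/A_t+(1+\log B_t)/B_t)$. Hence

$$u^*-u(t)=T(t)+O(A_t^{-1/3}).$$

We next replace Lemma 4.1. By (15), one DBMS update changes $\sum_jW_j$ by $O(1/B)$. For a small fixed $c$, the gap between $t_k$ and $t_{k+1}$ contains at least $\lceil cB_{t_{k+1}}/k\rceil$ DBMS updates. During the last $\lceil cB_{t_{k+1}}/k\rceil$ of them, $U$ is constant and $\sum_jW_j$ stays within $O(1/k)$ of its value at $t_{k+1}$. Adding their contributions to $\Delta$ and that of round $t_{k+1}$, we get

$$\frac{g(t_{k+1})}k\le C\sum_{t_k<s\le t_{k+1}}\Delta_s+\frac C{k^2}.$$

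Sum over dyadic ranges of $k$. This gives (10) for the windows $(t_{2^N},t_{2^{N+1}}]$, with $T_N=T(t_{2^N}+1)$. The argument following (10) then yields $T(t)=O((\log A_t)^{-2})$.

The drift of $U_{ij}$ has absolute value at most $\alpha\sqrt{V_i}/S_i$. By Cauchy–Schwarz, its absolute sum over the rounds with $2^N\le\log A_t<2^{N+1}$ is $O(2^{N/2}\cdot2^{-N})$. This is summable in $N$, so $U(t)$ converges by Lemma 3.1.

If $y_{j\ell}(U^*)<y_{j\ell'}(U^*)$, then (1) and $\sum_t\beta/R_j=\infty$ give $R_{j\ell}/R_{j\ell'}\to0$. Hence

$$u(t)\to\sum_j\max_\ell y_{j\ell}(U^*)=\max_Du(U^*,D).$$

In case 2, the rows of $D$ for the queries used by $U^*$ converge, so the flows converge. In case 1, (5) bounds the sum of $|d_{ij\ell}|$ over the rounds with $2^N\le\log A_t<2^{N+1}$ by $O(2^{-\delta N/2})$. The flows then converge by Lemma 3.1. In both cases Lemma 5.1 applies. ∎

## 6 Related Work

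**Data interaction:** The game and the learning rule come from McCamish et al. [12]. So does the observation that the drift of the payoff is a sum of variances. Theorem 3.2 contains both of their convergence statements. Section 5 addresses their question about what emerges when both players adapt.

**Signaling games:** Argiento, Pemantle, Skyrms and Volkov [1] proved that reinforcement reaches perfect signaling with two equally likely states and two signals. Hu, Skyrms and Tarrès [8] allowed any number of equally likely states and any number of signals. They showed that the payoff is a submartingale, that the normalized weights approach the set of rest points of the mean-field equation, and that certain limit graphs occur with positive probability. Kious and Tarrès [9] extended this analysis to weighted networks, which include unequal priors. Neither [8] nor [9] proves almost sure convergence to a single point. None of the three papers covers rewards for partial matches or separate time scales.

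**Reinforcement in normal-form games:** Beggs [2] showed that Roth–Erev learning eliminates iteratively dominated strategies and obtained convergence results for constant-sum games. Hopkins and Posch [7] ruled out convergence to unstable rest points, including those on the boundary. Comparing the logarithm of a weight with its predictable growth, as in (1), is a standard device in this literature.

**Gradient inequalities:** Deducing convergence from a gradient inequality is Łojasiewicz's method. Tadić [14] developed it for stochastic gradient algorithms, and Benaïm [3] applied it to mean-field equations of reinforced processes. The use of Hoffman's bound in Lemma 4.4 follows the error-bound approach of Luo and Tseng [11]. Its exponent corresponds to the Łojasiewicz exponent $3/4$ known for quadratics on a sphere [4]. Comparing a trajectory with one of its limit points through logarithms goes back at least to Losert and Akin's work on selection dynamics [10]. Lemma 5.3 uses this idea at a limit point chosen to have the fewest ties.

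## 7 Conclusion

Under any regular schedule and any nonnegative rewards, the flows of the data interaction game converge almost surely to those of a Nash equilibrium. With positive mean rewards the full strategy profile converges, even when equilibria are not isolated and queries fall out of use.

Two cases remain open. If some intent has limiting payoff zero, we have not shown that the rows with zero limiting payoff converge. For schedules that are not regular, we obtain a Nash limit only under the hypotheses of Theorem 5.5 or Lemma 5.1.

## References

[1] R. Argiento, R. Pemantle, B. Skyrms and S. Volkov. Learning to signal: analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications* 119 (2009), 373–390.

[2] A. W. Beggs. On the convergence of reinforcement learning. *Journal of Economic Theory* 122 (2005), 1–36.

[3] M. Benaïm. On gradient like properties of population games, learning models and self reinforced processes. arXiv:1409.4091.

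[4] B. Gao, X. Liu, X. Chen and Y. Yuan. On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv:1611.08781.

[5] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49 (1952), 263–265.

[7] E. Hopkins and M. Posch. Attainability of boundary points under reinforcement learning. *Games and Economic Behavior* 53 (2005), 110–125.

[8] Y. Hu, B. Skyrms and P. Tarrès. Reinforcement learning in signaling game. arXiv:1103.5818.

[9] D. Kious and P. Tarrès. Reinforcement learning in social networks. arXiv:1601.00667.

[10] V. Losert and E. Akin. Dynamics of games and genes: discrete versus continuous time. *Journal of Mathematical Biology* 17 (1983), 241–251.

[11] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research* 46 (1993), 157–178.

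[12] B. McCamish, V. Ghadakchi, A. Termehchy and B. Touri. A signaling game approach to data querying and interaction. arXiv:1603.04068.

[13] A. E. Roth and I. Erev. Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. *Games and Economic Behavior* 8 (1995), 164–212.

[14] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications* 125 (2015), 1715–1755.
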